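# Exact or off by half: idempotent proximal Jacobians and the local convergence of PANTR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal trust-region method PANTR derives its Newton step from two hypotheses on the proximal mapping: semismoothness at the solution and idempotence of its Jacobians. This work asks what the two imply together. Suppose that the Jacobian of a proximal mapping is idempotent almost everywhere, as it is generically. We show that its relative linearization error on any ball is either zero or at least $1/2$. Semismoothness at a single point therefore makes the linearization exact nearby. From this we derive quadratic convergence of PANTR with a safeguarded radius, without strict complementarity or polyhedrality, when the acceptance threshold is below $1-\gamma L$. Both constants are sharp. Finally, we show that without the safeguard PANTR can converge only linearly on a strongly convex quadratic program in four variables.

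## I. Introduction

### A. Background and motivation

Forward-backward (FB) splitting can be accelerated by applying a semismooth Newton method to its fixed-point residual [1]. The PANTR method of Bodard, Pas and Patrinos [2] does so through trust-region (TR) subproblems. It relies on the observation that the Newton system reduces to a quadratic program on a subspace when the selected Jacobian $P$ of the proximal mapping satisfies $P^2=P$. In [2], global subsequential convergence is proved, and the step is identified as a Newton step whenever the TR constraint is inactive. No local rate is given.

The general theory treats three levels of regularity separately. Semismoothness gives superlinear convergence and strong semismoothness gives quadratic convergence [3], [4]. Piecewise affinity gives finite termination [5]. It is natural to ask whether idempotence, which enters [2] as an algebraic convenience, interacts with this hierarchy. Alone it gives very little regularity, since it holds for generic proximal mappings (§IV-A). We show that it nevertheless collapses the hierarchy: a linearization error below one half is already zero.

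The closest structural result known to us is due to Dacorogna, Marcellini and Paolini [6]. They describe the piecewise $\mathcal C^2$ functions of two variables with orthogonal Hessian, which is our condition for $2P-I$. We assume no piecewise smoothness and work in every dimension. Our argument uses the developability of functions with degenerate Hessian [7], [8].

A second question is whether the TR mechanism lets the Newton step through. Transitions to fast convergence are known for other globalizations [1], [9]–[11]. In smooth TR methods they follow because the ratio of actual to predicted decrease tends to one; see [12] for a recent treatment. The ratio of PANTR need not tend to one, even when there is no nonsmooth term.

### B. Contributions

The results are as follows: (*i*) under idempotence, the relative linearization error on a ball is zero or at least $1/2$; (*ii*) for a strongly convex quadratic smooth term, the Newton step is either locally exact or, at points arbitrarily close to the solution, no better than an FB step; (*iii*) the ratio of a full step is asymptotically at least $1-\gamma L$, which yields quadratic convergence of PANTR under either strict complementarity or a radius safeguard; (*iv*) these constants are sharp, and the original radius update can fail without strict complementarity.

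### Notation

We write $\mathbb B(z,r)$ for the open Euclidean ball and $\|x\|_A^2=\langle Ax,x\rangle$. The indicator of a closed convex set $C$ is $\delta_C$, and the projection onto $C$ is $\Pi_C$. The conjugate of $h$ is $h^*$. The Jacobian and Clarke Jacobian of $F$ are $JF$ and $\partial_CF$. For an orthogonal projector $P$, we set $P^\perp=I-P$.

## II. Problem statement and preliminaries

We consider
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \psi(x)+h(x),$$
where $\psi\in\mathcal C^2$ has an $L$-Lipschitz gradient and $h$ is proper, lower semicontinuous and convex. The step size $\gamma>0$ is fixed, with $\alpha:=\gamma L<1$.

### A. Forward-backward schemes

Let $p=\operatorname{prox}_{\gamma h}$ and $p^*=\mathrm{id}-p$. Both are nonexpansive gradients of convex functions, and this property characterizes proximal mappings [13]. In particular, idempotent elements of $\partial_Cp$ are orthogonal projectors. The map $z\mapsto(p(z),p^*(z))$ is a bijection onto the graph $\Gamma$ of $\gamma\partial h$, with inverse $(x,y)\mapsto x+y$.

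With $z=x-\gamma\nabla\psi(x)$, the FB operator, residual and envelope are
$$T_\gamma(x)=p(z),\qquad R_\gamma(x)=\tfrac1\gamma(x-p(z)),$$
$$\varphi_\gamma(x)=\psi(x)-\tfrac\gamma2\|\nabla\psi(x)\|^2+h(p(z))+\tfrac1{2\gamma}\|p^*(z)\|^2.\tag{1}$$
One has $\nabla\varphi_\gamma=(I-\gamma\nabla^2\psi)R_\gamma$ [14, Thm. 2.6]. For a fixed point $x^\star$ of $T_\gamma$, we write $z^\star=x^\star-\gamma\nabla\psi(x^\star)$.

### B. The PANTR iteration

We state the iteration of [2] with a general projector in place of a coordinate projector. Given $x_k$ and $\Delta_k>0$, set $\hat x_k=T_\gamma(x_k)$, $R=R_\gamma(\hat x_k)$ and $H=\nabla^2\psi(\hat x_k)$. Select an idempotent $P\in\partial_Cp(\hat x_k-\gamma\nabla\psi(\hat x_k))$.

The step is $d=d_{\mathcal J}+d_{\mathcal K}$, where $d_{\mathcal K}=-\gamma P^\perp R$ and $d_{\mathcal J}$ solves
$$\operatorname*{minimize}_{v\in\operatorname{range}P,\ \|v\|\le\Delta_k}\ q^{\mathcal J}(v):=\tfrac12\langle Hv,v\rangle+\langle R+Hd_{\mathcal K},v\rangle.\tag{2}$$
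The *full step* is the one obtained without the radius constraint. Define
$$q(d)=q^{\mathcal J}(d_{\mathcal J})-\tfrac1{2\gamma}\|d_{\mathcal K}\|^2,\qquad \rho_k=\frac{\varphi_\gamma(\hat x_k)-\varphi_\gamma(\hat x_k+d)}{-q(d)}.$$
If $\rho_k\ge\mu_1$, then $x_{k+1}=\hat x_k+d$. Otherwise $x_{k+1}=\hat x_k$. The radius is updated by
$$\Delta_{k+1}=\begin{cases}\max\{c_3\|d\|,\Delta_k\}&\rho_k\ge\mu_2,\\ c_2\Delta_k&\mu_1\le\rho_k<\mu_2,\\ c_1\|d\|&\rho_k<\mu_1,\end{cases}\tag{3}$$
where $0<\mu_1<\mu_2<1$ and $c_1,c_2,c_3>0$. If $R=0$, all later iterates are taken equal to $\hat x_k$.

### C. Idempotence and semismoothness

**Definition 1.** The function $h$ is *idempotent* on an open set $U$ if $Jp(z)^2=Jp(z)$ for almost every $z\in U$.

This is the hypothesis of [2] when the ordinary Jacobian is selected almost everywhere. By taking limits, it supplies an idempotent element of $\partial_Cp(z)$ at every $z\in U$.

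Following [1, Def. 2.2], $p$ is *semismooth* at $\bar z$ if
$$\sup_{P\in\partial_Cp(z)}\|p(z)-p(\bar z)-P(z-\bar z)\|=o(\|z-\bar z\|).$$
Directional differentiability is not required. We measure the relative linearization error by
$$e(\bar z,r)=\operatorname*{ess\,sup}_{z\in\mathbb B(\bar z,r)}\frac{\|p(z)-p(\bar z)-Jp(z)(z-\bar z)\|}{\|z-\bar z\|}.$$
Semismoothness at $\bar z$ implies $e(\bar z,r)\to0$ as $r\to0$.

The proofs use the following *normalization at $\bar z$*. Multiplying $\psi$ and $h$ by $\gamma$ gives $\gamma=1$ and $L=\alpha$, without changing steps or ratios. With $\bar x=p(\bar z)$ and $\bar y=p^*(\bar z)$, we then replace $h$ and $\psi$ by
$$h(\bar x+\cdot)-h(\bar x)-\langle\bar y,\cdot\rangle,\qquad \psi(\bar x+\cdot)-\psi(\bar x)+\langle\bar y,\cdot\rangle.$$
This translates the iterates and replaces $p$ by $p(\bar z+\cdot)-\bar x$. Now $h$ and $h^*$ are nonnegative and vanish at $0$, and
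$$\langle x,y\rangle=h(x)+h^*(y)\qquad\text{for }(x,y)\in\Gamma.\tag{4}$$
Normalizing at $z^\star$ also gives $x^\star=0$ and $\nabla\psi(0)=0$.

## III. Local behavior of PANTR

This section first relates limiting Jacobians of $p$ to flat pieces of $\Gamma$. We use these to prove the dichotomy for the linearization error, and transfer it to the Newton step. Finally, we analyze the ratio test and the radius.

### A. Flat level sets

The first lemma is a form of the developability property in [7], [8]. We give a direct proof for convex functions, because we need to identify the flat directions.

**Lemma 1** (Developability). *Let $w$ be convex with Lipschitz gradient on an open convex set $W$, and let $\operatorname{rank}\nabla^2w\le k$ almost everywhere. If $\nabla w$ is differentiable at $z_0\in W$ and $\operatorname{rank}\nabla^2w(z_0)=k$, then $\nabla w$ is constant on $W\cap(z_0+\ker\nabla^2w(z_0))$.*

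*Proof.* We may assume $z_0=0$, $w(0)=0$ and $\nabla w(0)=0$, so that $w\ge0$. Let $M=\nabla^2w(0)$. If $w(v)=0$, then $w$ vanishes on $[0,v]$, and hence $v\in\ker M$. It suffices to prove the converse, since zeros of $w$ are minimizers.

Suppose that $b\in W\cap\ker M$ and $w(b)>0$. Let $E=\operatorname{range}M\oplus\mathbb Rb$, which has dimension $k+1$. For small $\delta>0$, the cylinder
$$Z=\{a+tb\mid a\in\operatorname{range}M,\ \|a\|\le\delta,\ -\delta\le t\le1\}$$
lies in $W$. On the compact part of $Z$ where $\|a\|=\delta$ or $t=1$, we have $w\ge m$ for some $m>0$. Thus $w(a+tb)-mt/2$ is positive on the whole relative boundary of $Z$, and it vanishes at $0$.

This strict inequality between the boundary values and the value at $0$ survives small perturbations. So there is a nonempty open set $O\subset E$ such that, for all $g\in O$ and all small $c\in E^\perp$, the function $\zeta\mapsto w(\zeta+c)-\langle g,\zeta\rangle$ attains its minimum over $Z$ in the relative interior. The image of $Z$ under the Lipschitz map $\zeta\mapsto\Pi_E\nabla w(\zeta+c)$ therefore contains $O$.

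By Fubini's theorem, $c$ can be chosen so that the derivative of this map has rank at most $k$ almost everywhere on $Z$. By the area formula its image is then null in $E$, a contradiction. ∎

Let $h$ be idempotent on $U$. Let $D\subseteq U$ be any set of full measure on which $Jp$ exists and is idempotent. Denote by $\mathcal P_D(z)$ the set of limits of $Jp(z_j)$ with $D\ni z_j\to z$. For $z\in U$, this is a nonempty set of projectors in $\partial_Cp(z)$.

**Lemma 2** (Flat directions). *Let $(x,y)\in\Gamma$ and $z=x+y\in U$. There are $P,P'\in\mathcal P_D(z)$ such that $(x,y+v)\in\Gamma$ for all small $v\in\ker P$, and $(x+v,y)\in\Gamma$ for all small $v\in\operatorname{range}P'$.*

*Proof.* Choose $P\in\mathcal P_D(z)$ of maximal rank $k$. The rank of a projector is its trace. By compactness, $\operatorname{rank}Jp\le k$ on $D\cap\mathbb B(z,2\delta)$ for some ball $\mathbb B(z,2\delta)\subseteq U$.

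Take $D\ni z_j\to z$ with $P_j=Jp(z_j)\to P$. Eventually $P_j$ has rank $k$. For $v\in\ker P$ with $\|v\|<\delta$, Lemma 1 gives $p(z_j+P_j^\perp v)=p(z_j)$ for large $j$. In the limit, $p(z+v)=x$. The same argument for $p^*$ yields $P'$. ∎

### B. The linearization error

We next look for a point of $\Gamma$ whose larger component cannot be shortened along the flat directions. For $A\succ0$ and $\sigma\in\{0,1\}$, let
$$\Psi(x,y)=\|x\|_A^2+2\sigma\langle x,y\rangle+\|y\|_{A^{-1}}^2.$$

**Lemma 3** (Selection). *Let $h$ be normalized, with $U$ and $D$ as above. Let $(x_0,y_0)\in\Gamma$ satisfy $\langle x_0,y_0\rangle>0$. Suppose that $x+y\in U$ for every $(x,y)\in\Gamma$ with $\Psi(x,y)\le\Psi(x_0,y_0)$. Then one such pair has $x+y\ne0$ and satisfies, for some $P\in\mathcal P_D(x+y)$, one of the following:*

*(a) $A^{-1}y+\sigma x\in\operatorname{range}P$ and $\|y\|_{A^{-1}}\ge\|x\|_A$;*

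*(b) $Ax+\sigma y\in\ker P$ and $\|x\|_A\ge\|y\|_{A^{-1}}$.*

*Proof.* By Lemma 2 and first-order optimality, the inclusion in (a) holds for some $P$ if $y$ minimizes $\Psi(x,\cdot)$ over $\partial h(x)$. Likewise, the inclusion in (b) holds for some $P$ if $x$ minimizes $\Psi(\cdot,y)$ over $\partial h^*(y)$.

By (4) and the symmetry between $h$ and $h^*$, we may assume $h(x_0)>0$. Let $y$ minimize $\Psi(x_0,\cdot)$ over $\partial h(x_0)$. Since $x_0$ does not minimize $h$, we have $y\neq0$. Every pair $(x,y)\in\Gamma$ then has $x+y\ne0$, because $p^*(0)=0$.

If $\|y\|_{A^{-1}}\ge\|x_0\|_A$, then $(x_0,y)$ satisfies (a). Otherwise, let $x_1$ minimize $\Psi(\cdot,y)$ over $\partial h^*(y)$. If $\|x_1\|_A\ge\|y\|_{A^{-1}}$, then $(x_1,y)$ satisfies (b).

In the remaining case, some $x$ in the open segment $(x_0,x_1)$ has $\|x\|_A=\|y\|_{A^{-1}}$. By convexity, $(x,y)\in\Gamma$ and $\Psi(x,y)\le\Psi(x_0,y_0)$. The function $h$ is affine on $[x_0,x_1]$, so every affine minorant touching it at $x$ also touches it at $x_0$. Hence, for all $\eta\in\partial h(x)$,
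$$\eta\in\partial h(x_0),\qquad \langle\eta,x-x_0\rangle=h(x)-h(x_0).$$
It follows that $\Psi(x,\cdot)-\Psi(x_0,\cdot)$ is constant on $\partial h(x)\subseteq\partial h(x_0)$. Thus $y$ minimizes $\Psi(x,\cdot)$ over $\partial h(x)$, and (a) holds. ∎

**Theorem 1** (Zero or one half). *Let $h$ be idempotent on $\mathbb B(\bar z,r)$. If $e(\bar z,r)<1/2$, then there is a closed convex cone $C$ such that*
$$p(z)-p(\bar z)=\Pi_C(z-\bar z)=P(z-\bar z)\tag{5}$$
*for all $z\in\mathbb B(\bar z,r)$ and all $P\in\partial_Cp(z)$. In particular, $e(\bar z,r)=0$. Thus $p$ is semismooth at $\bar z$ if and only if (5) holds near $\bar z$.*

*Proof.* Normalize at $\bar z$ and write $e=e(0,r)<1/2$. Choose $D$ so that $\|p(z)-Jp(z)z\|\le e\|z\|$ on $D$. By taking limits,
$$\|p(z)-Pz\|\le e\|z\|\qquad\text{for }z\in\mathbb B(0,r),\ P\in\mathcal P_D(z).\tag{6}$$

Suppose that $\langle p(z_0),p^*(z_0)\rangle>0$ for some $z_0\in\mathbb B(0,r)$. Apply Lemma 3 with $A=I$ and $\sigma=1$, so that $\Psi(x,y)=\|x+y\|^2$. It gives a nonzero $z=x+y\in\mathbb B(0,r)$. In case (a), $Pz=z$ and
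$$\|p(z)-Pz\|=\|y\|\ge\|z\|/2.$$
In case (b), $Pz=0$ and
$$\|p(z)-Pz\|=\|x\|\ge\|z\|/2.$$
Both contradict (6). Consequently,
$$\langle p(z),p^*(z)\rangle=0\qquad\text{on }\mathbb B(0,r).\tag{7}$$

It remains to show that (7) implies (5). Let $C$ be the closed convex cone generated by $\{h=0\}$. By (4) and (7), $h(p(z))=h^*(p^*(z))=0$. Therefore $p(z)\in C$, and $p^*(z)$ lies in the polar of $C$ by the Fenchel–Young inequality. The two vectors are orthogonal, so Moreau's decomposition gives $p(z)=\Pi_C(z)$.

Positive homogeneity now gives $Jp(z)z=p(z)$ at every point of differentiability in the ball. This identity passes to limits and convex combinations, proving (5). ∎

The cone is unique, since $\Pi_C$ is the directional derivative of $p$ at $\bar z$. For box constraints it is the usual critical cone. Idempotence cannot be dropped: for $h(x)=x^4$, the error $e(0,r)$ is positive and tends to zero.

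### C. Newton directions

Applying Lemma 3 in the metric of the Hessian compares the full step directly with the FB step.

**Theorem 2** (Exact or no better than FB). *Let $\psi$ be quadratic with Hessian $H\succ0$, let $x^\star$ minimize $\psi+h$, and let $h$ be idempotent near $z^\star$.*

*(i) If $p$ is semismooth at $z^\star$, then every full step $d$ from a point $\hat x$ near $x^\star$ satisfies $\hat x+d=x^\star$.*

*(ii) Otherwise, every neighborhood of $x^\star$ in $\mathbb R^n$ contains a point $\hat x\ne x^\star$ with a full step $d$ such that*
$$\|\hat x+d-x^\star\|_H\ge\max\Big\{\|T_\gamma(\hat x)-x^\star\|_H,\ \frac{1-\gamma L}{1+\gamma L}\|\hat x-x^\star\|_H\Big\}.$$

*Proof.* Normalize at $z^\star$, and let $A=\gamma H$ be the normalized Hessian. Write $(I-A)\hat x=x+y$ with $(x,y)\in\Gamma$. The FB point is $x$ and the residual is $A\hat x+y$. By (2), $s=\hat x+d$ is determined by
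$$P^\perp(s-x)=0,\qquad P(As+y)=0.\tag{8}$$
In case (i), equation (5) gives $P^\perp x=0$ and $Py=0$, so $s=0$.

In case (ii), equation (7) fails on every ball around $0$. Lemma 3 with $\sigma=0$ gives arbitrarily small pairs $(x,y)$ satisfying (a) or (b). Set $\hat x=(I-A)^{-1}(x+y)\neq0$.

In case (a), equation (8) yields $\langle y,s\rangle=-\|y\|_{A^{-1}}^2$. In case (b), it yields $\langle Ax,s\rangle=\|x\|_A^2$. In either case, the Cauchy–Schwarz inequality gives
$$\|s\|_A\ge\max\{\|x\|_A,\|y\|_{A^{-1}}\}.$$
Finally,
$$(1-\alpha)\|\hat x\|_A\le\|x+y\|_A\le\|x\|_A+\alpha\|y\|_{A^{-1}}\le(1+\alpha)\|s\|_A.\qquad∎$$

### D. Globalization

A full step is useful only if it fits in the trust region and passes the ratio test. To secure the former, we consider the safeguard
$$\Delta_k\leftarrow\max\{\Delta_k,\|R_\gamma(\hat x_k)\|^{1/2}\},\tag{9}$$
applied before solving (2). Lower bounds on the radius are a standard device in semismooth TR methods [15], [9]. The global analysis in [2] does not use the radius rule.

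**Theorem 3** (Local convergence). *Let the iterates of PANTR converge to a fixed point $x^\star$ of $T_\gamma$. Suppose that $h$ is idempotent near $z^\star$ and that $p$ is semismooth at $z^\star$. Suppose also that $\nabla^2\psi(x^\star)$ is positive definite on $V=\operatorname{span}C$, with $C$ as in Theorem 1. Let*
$$\mu_1<1-\gamma L,$$
*and assume one of the following:*

*(a) the safeguard (9) is used;*

*(b) rule (3) is used unchanged, $c_2^2>\mu_2$, and $p$ is differentiable at $z^\star$.*

*Then either $x_k=x^\star$ for all large $k$, or all sufficiently late steps are full and accepted and $x_k\to x^\star$ Q-superlinearly. The rate is Q-quadratic if $\nabla^2\psi$ is locally Lipschitz. If $\psi$ is quadratic, then $x^\star$ is reached in finitely many iterations.*

*Proof.* Normalize at $z^\star$ and write $R=R_1$. We may assume that $R(\hat x_k)\ne0$ for all $k$, since otherwise the sequence is eventually constant.

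*Full steps are fast.* For large $k$, write $\xi=\hat x_k$, $\xi_{\mathcal J}=P\xi$ and $\xi_{\mathcal K}=P^\perp\xi$. By (5), $\xi\in V$, $\operatorname{range}P\subseteq V$, and
$$R(\xi)=\xi_{\mathcal K}+P\nabla\psi(\xi).$$
Hence $d_{\mathcal K}=-\xi_{\mathcal K}$. For the full step, $s=\xi+d$ lies in $\operatorname{range}P$ and satisfies $PHs=P(H\xi-\nabla\psi(\xi))$. Since $H$ is uniformly positive definite on $V$,
$$\|d\|=O(\|R(\xi)\|),\qquad \|s\|=O(\|H\xi-\nabla\psi(\xi)\|)=o(\|\xi\|).\tag{10}$$
The bound on $s$ is $O(\|\xi\|^2)$ for a Lipschitz Hessian, and zero for a quadratic. Also $\|\xi\|\le2\|x_k\|$. It therefore suffices to show that full steps are eventually taken and accepted.

*Full steps are accepted.* Let $A=\Pi_V\nabla^2\psi(0)\Pi_V$, so that $0\preceq A\preceq\alpha I$. Define
$$M=\langle A\xi_{\mathcal J},\xi_{\mathcal J}\rangle+\|\xi_{\mathcal K}\|^2,\qquad N=\langle A\xi_{\mathcal K},\xi_{\mathcal K}\rangle+\|PA\xi\|^2.$$
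The quantity $M$ is at least a fixed positive multiple of $\|\xi\|^2$. Optimality in (2) and estimate (10) give
$$-2q(d)=\langle Hd_{\mathcal J},d_{\mathcal J}\rangle+\|d_{\mathcal K}\|^2=M+o(\|\xi\|^2).$$
By (4) and (5), $h\circ p$ vanishes near $0$. Hence (1) gives $\varphi_1(s)=O(\|s\|^2)$ and
$$\begin{aligned}2\varphi_1(\xi)&=2\psi(\xi)-\|\nabla\psi(\xi)\|^2+\|P^\perp(\xi-\nabla\psi(\xi))\|^2\\&=2\psi(\xi)-2\langle\nabla\psi(\xi),\xi_{\mathcal K}\rangle+\|\xi_{\mathcal K}\|^2-\|P\nabla\psi(\xi)\|^2\\&=M-N+o(\|\xi\|^2).\end{aligned}$$
Expanding the right-hand side verifies the identity
$$\begin{aligned}\alpha M-N={}&\langle(\alpha A-A^2)\xi,\xi\rangle+\|P^\perp A\xi-\alpha\xi_{\mathcal K}\|^2\\&+(1-\alpha)\langle(\alpha I-A)\xi_{\mathcal K},\xi_{\mathcal K}\rangle.\end{aligned}$$
All three terms are nonnegative. The ratio of a full step therefore satisfies, for large $k$,
$$\rho_k=1-N/M+o(1)\ge1-\alpha-o(1)>\mu_1.\tag{11}$$

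*Full steps are taken.* By (10), it is enough to show that $\Delta_k/\|R(\hat x_k)\|\to\infty$. This is immediate in case (a).

In case (b), $\Pi_C$ is linear, so $C=V$. For large $k$ we then have $P=\Pi_V$ and $d_{\mathcal K}=0$. Moreover, $R=\Pi_V\nabla\psi$ on $V$ near $0$. Let $g=R(\xi)$, and let $B$ be the compression of $H$ to $V$. Its eigenvalues $\lambda_i$ lie in $[\lambda_0,\alpha]$ for a fixed $\lambda_0>0$.

The solution of (2) is $d=-(B+\ell I)^{-1}g$ for some $\ell\ge0$. In an orthonormal eigenbasis of $B$,
$$-q(d)=\sum_i\omega_ig_i^2\ge\tfrac{\lambda_0}2\|g\|\|d\|,\qquad \omega_i=\frac{\lambda_i+2\ell}{2(\lambda_i+\ell)^2}.$$
Integrating $\nabla\varphi_1=(I-\nabla^2\psi)R$ along the step gives
$$\varphi_1(\xi)-\varphi_1(\xi+d)=\sum_i(1-\lambda_i)\omega_ig_i^2+o(\|g\|\|d\|).$$
Both $1-\lambda_i$ and $\omega_i$ decrease with $\lambda_i$. Chebyshev's sum inequality therefore gives
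$$\rho_k\ge\theta_k-o(1),\qquad \theta_k:=\frac{\sum_i(1-\lambda_i)g_i^2}{\|g\|^2}\in[1-\alpha,1-\lambda_0].$$
So every late step is accepted, whether or not it is full. After the next FB step,
$$R(\hat x_{k+1})=(I-B)(g+Bd)+o(\|g\|),$$
and thus $\|R(\hat x_{k+1})\|^2\le(\theta_k+o(1))\|g\|^2$.

If $\rho_k\ge\mu_2$, the radius does not decrease, while the residual norm is multiplied by at most $\sqrt{1-\lambda_0}+o(1)$. If $\rho_k<\mu_2$, the radius is multiplied by $c_2$, and the residual norm by at most $\sqrt{\mu_2}+o(1)$. Since $c_2>\sqrt{\mu_2}$, the quotient $\Delta_k/\|R(\hat x_k)\|$ eventually grows geometrically. ∎

For box constraints, the Hessian assumption is the strong second-order sufficient condition, and differentiability of $p$ at $z^\star$ is strict complementarity. The experiments in [2] use $\mu_1=0.2$, $\mu_2=0.5$ and $c_2=0.99$. These values satisfy the parameter conditions exactly when $\gamma L<0.8$. We recall that the alpaqa implementation offers a heuristic rescaling of the ratio involving the factor $1-\gamma L$, but we know of no earlier proof of (11).

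## IV. Examples and limitations

We now describe the class of idempotent functions, show that the constants above are optimal, and show that the original radius rule can fail.

### A. Idempotent functions

Suppose that $\gamma\partial h$ takes only countably many nonempty values $G_i$, and let $F_i=\{x\mid G_i\subseteq\gamma\partial h(x)\}$. Monotonicity gives $F_i-F_i\perp G_i-G_i$. The convex sets $F_i+G_i$ cover $\mathbb R^n$, and their boundaries are null. In the interior of each, $Jp$ is the projector onto $\operatorname{span}(F_i-F_i)$. Hence $h$ is idempotent.

This covers all polyhedral functions. It also covers indicators of nonpolyhedral closed convex cones with countably many faces, whose projections satisfy (5) at the origin.

The class is much larger than these examples. The next argument is of the Baire category type familiar from [16], [17].

**Proposition 1** (Generic behavior). *Equip the set of proximal mappings on $\mathbb R^n$ with locally uniform convergence. Outside a meager subset, $Jp$ is idempotent almost everywhere and $e(\bar z,r)\ge1/2$ for every $\bar z$ and $r>0$.*

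*Proof.* By the characterization in §II-A, the space is convex and completely metrizable. For integers $m\ge1$, set
$$\Phi_m(p)=\int_{\mathbb B(0,m)}\big(\operatorname{tr}Jp-\|Jp\|_F^2\big).$$
The integrand is nonnegative and vanishes exactly at projectors. Convergence of proximal mappings implies weak $L^2$ convergence of their Jacobians on balls, so $\Phi_m$ is upper semicontinuous.

Every $h$ is an increasing limit of polyhedral functions, and their proximal mappings converge to that of $h$ by Attouch's theorem [18, Thms. 12.32, 12.35]. Thus each set $\{\Phi_m<1/m\}$ is open and dense. On the intersection of these sets, idempotence holds almost everywhere.

Next, require
$$\langle p(z)-p(w),p^*(z)-p^*(w)\rangle>0$$
whenever $\|z\|,\|w\|\le m$ and $\|z-w\|\ge1/m$. This condition is open. It is dense because $(1-t)p+\frac t2\mathrm{id}$ satisfies it for every $p$ and $t\in(0,1)$. If it holds for all $m$, then (5) fails on every ball. Theorem 1 completes the proof. ∎

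### B. Sharpness of the constants

Let $n=1$, $\gamma=1$ and $\tau\in(0,1)$. Let $p(z)$ be the measure of
$$(-\infty,z]\cap\bigcup_{k\ge1}\Big(\frac1{k+\tau},\frac1k\Big).$$
This is a proximal mapping with $p'\in\{0,1\}$ almost everywhere, and $p(z)/z\to\tau$ as $z\downarrow0$.

For $\tau=1/2$, we have $e(0,r)\to1/2$ as $r\to0$, so Theorem 1 is sharp. For $\tau=1/(1+\alpha)$ and $\psi(x)=\alpha x^2/2$, equation (8) gives $|s|/\hat x\to(1-\alpha)/(1+\alpha)$ as $\hat x\downarrow0$, for both $P=0$ and $P=1$. For $\hat x<0$ it gives $s=0$. So the constant in Theorem 2 is sharp.

Finally, let $h=0$ and $\psi(x)=Lx^2/2$. Then $\varphi_\gamma=(1-\gamma L)\psi$, and $\rho_k=1-\gamma L$ for every radius. If $\mu_1>1-\gamma L$, every step is rejected and convergence is only linear.

### C. A trust region that stays active

Without strict complementarity, a truncated step can cross a bound however close the iterate is to the solution. That a Newton-type step can be spoiled by the subsequent projection is well known [19]. We make this effect periodic.

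**Theorem 4** (Failure of the original radius rule). *Let $0<\mu_1<\mu_2<1$ and $c_2\in(0,1)$. There are strongly convex quadratic programs on $C=\mathbb R^2\times\mathbb R_+^2$, with $\gamma L$ arbitrarily small, and initial data $(x_0,\Delta_0)$ with $x_0\ne x^\star$, such that PANTR with rule (3) has an active TR constraint at every iteration and*
$$\|x_{k+1}-x^\star\|=c_2\|x_k-x^\star\|\qquad\text{for all }k.$$

*Proof.* Take $\gamma=1$, write $c=c_2$, and fix $\mu\in(\mu_1,\mu_2)$. For small $\epsilon>0$, define
$$\beta=\frac{(1-c)(1-c^2)}c,\qquad a=\frac{\sqrt{\epsilon(1-\mu)\beta}}c,$$
$$\xi=(1,a,0,0),\qquad s=\Big(\frac{c+\epsilon}{1+\epsilon},\ -a\frac{c-\epsilon}{1+\epsilon},\ -ac,\ 0\Big).$$
Let $h=\delta_C$ and $\psi(x)=\frac\epsilon2\langle Bx,x\rangle$, where
$$B=\begin{pmatrix}b_1&0&3\kappa a&3\kappa a\\0&b_2&-4\kappa&4\kappa\\3\kappa a&-4\kappa&b_3&-3\kappa\\3\kappa a&4\kappa&-3\kappa&b_3\end{pmatrix}.$$
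The diagonal entries are determined by
$$(Bs)_i=\xi_i-s_i,\qquad i=1,2,3.\tag{12}$$
As $\epsilon\to0$, they satisfy
$$b_1\to\frac{1-c}c,\qquad b_2\to4\kappa-1-\frac1c,\qquad b_3\to7\kappa-1.$$
The limit of $B$ is block diagonal, with lower block
$$\kappa\begin{pmatrix}4&-4&4\\-4&7&-3\\4&-3&7\end{pmatrix}-\operatorname{diag}(1+1/c,1,1).$$
The integer matrix has leading minors $4$, $12$ and $32$. We may therefore fix $\kappa$ so large that $B\succ0$ for all small $\epsilon$. Then $x^\star=0$ and $\gamma L=\epsilon\|B\|\to0$. The problem is invariant under the involution $Sx=(x_1,-x_2,x_4,x_3)$.

Consider an iteration with $\hat x=\xi$ and $\Delta=\|s-\xi\|$. The last two entries of $\xi-\epsilon B\xi$ are $\epsilon\kappa a>0$ and $-7\epsilon\kappa a<0$. Hence $P=\operatorname{diag}(1,1,1,0)$, $d_{\mathcal K}=0$, and $q(d)=\psi(\xi+d)-\psi(\xi)$. By (12), $d=s-\xi$ satisfies the optimality conditions of the strongly convex problem (2), with multiplier $\epsilon>0$. It is therefore the computed step, and the TR constraint is active.

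Next, $(Bs)_4=(2\kappa c+o(1))a>0$. Together with (12), this gives
$$s-\epsilon Bs=\big(c,\ -ac,\ -(1+\epsilon)ac,\ -\epsilon(Bs)_4\big),\qquad T_1(s)=cS\xi.$$
Using (1) and $a^2=O(\epsilon)$, we find
$$-q(d)=\tfrac12\epsilon\beta+o(\epsilon),\qquad \varphi_1(\xi)-\varphi_1(s)=\tfrac12\epsilon\beta-\tfrac12a^2c^2+o(\epsilon).$$
So the ratio tends to $\mu$ as $\epsilon\to0$. For small $\epsilon$, the step is accepted and the radius is multiplied by $c$.

One iteration thus maps $(\xi,\Delta)$ to $(cS\xi,c\Delta)$. The iteration commutes with $S$ and with joint positive scaling of point and radius. Starting from $x_0=c^{-1}Ss$ and $\Delta_0=\|s-\xi\|$ therefore gives $x_k=c^kS^kx_0$ for all $k$. ∎

These problems satisfy the hypotheses of Theorem 3 that precede alternatives (a) and (b). With the safeguard (9) they are solved in finitely many iterations. With the parameters of [2], the constructed sequence converges with factor $0.99$.

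## V. Conclusion

Under almost-everywhere idempotence, a proximal mapping is linearized either exactly or with relative error at least one half. Semismoothness at the solution alone therefore gives the exact local structure needed for quadratic convergence of PANTR, and for finite termination when the smooth term is quadratic. The acceptance threshold $1-\gamma L$ is sharp, and the original radius rule does not guarantee fast convergence at degenerate solutions.

The analysis assumes exact subproblem solutions and does not cover the boundary case $\mu_1=1-\gamma L$. Theorem 4 exhibits particular initial data, and we do not claim that its behavior persists on an open set.
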